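# Projected Deficit Matching: The Exact Second-Order Region and True-AoI Guarantees for Heterogeneous Multichannel Wireless Networks

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Sensors that share unreliable channels need both high throughput and low Age of Information (AoI). The TSDM policy of Wang and Hou attains prescribed means and temporal variances of the delivery processes. Its optimality was shown for node-homogeneous systems, against non-singular policies, and under a second-order approximation of AoI. We treat $N$ nodes and $M$ channels with arbitrary known success probabilities $p_{ij}$ and independent losses.

First, we determine exactly which means and temporal variances are achievable when normalized delivery counts have a centered limit. One policy, Projected Deficit Matching, attains all of them.

Second, we bound the true AoI. If the throughputs $\mu_i$ are positive, every such point can be attained with each node's AoI within a factor $1+\min\{1,20\rho\}$ of the universal lower bound. Here $\rho$ is the largest ratio $\mu_i/p_{ij}$ over the pairs in use. Alternatively, the factor can be made at most $1+5M/N$ on average over the nodes. Both excess terms are tight up to constants in the worst case.

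**Keywords:** wireless networks, age of information, throughput, scheduling

## 1 INTRODUCTION

Remote monitoring systems collect updates from many sensors over a few wireless channels. The quality of a channel depends on which sensor uses it. The scheduler must give every sensor enough deliveries, and must space them evenly so that information stays fresh.

Wang and Hou [1] address this problem with Two-Stage Deficit Matching (TSDM). Their Theorem 1 shows that TSDM attains a certain family of means and temporal variances. Their Theorem 2 shows that this family is optimal under three restrictions: $p_{ij}$ does not depend on $i$, the competing policy is non-singular, and AoI equals its second-order approximation. Two questions remain. What is achievable in a heterogeneous system? What can be guaranteed for the actual AoI?

We answer both with a policy called Projected Deficit Matching (PDM). In most slots it runs a base policy that spaces deliveries evenly. In the others it uses a max-weight matching to steer long-run fluctuations. Our contributions are as follows.

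- **The exact second-order region (Theorem 1).** We characterize the achievable temporal variances for every matrix $(p_{ij})$ and every throughput vector, boundary points included. The characterization covers all policies with centered limiting fluctuations. If $(p_{ij})$ has rank at least two, the throughputs of any TSDM target are achievable with *zero* temporal variance.
- **Guarantees on the true AoI (Theorem 2).** At every point of the region with positive throughputs, PDM also keeps AoI close to its lower bound. The factor is $1+\min\{1,20\rho\}$ for each node with one base policy, and $1+5M/N$ on average with another. No throughput is given up.
- **Tightness (Theorem 3).** Neither $20$ nor $5$ can be replaced by a constant below $1$.

Section 2 discusses earlier work, and Section 3 gives the model. Section 4 identifies the unavoidable variance. Sections 5 and 6 define PDM and establish its region. Sections 7 and 8 prove the AoI guarantees, and Section 9 concludes.

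## 2 RELATED WORK

Guo et al. [2] developed second-order optimization for ON-OFF channels. Wang and Hou extended it to interchangeable unreliable channels [3] and then to heterogeneous ones [1]. However, [1] has no matching converse beyond node-homogeneous systems, and all three papers evaluate AoI through an approximation.

For the true AoI, Kadota et al. [4, 5] and Talak et al. [6] proved lower bounds and factor-2 guarantees. To our knowledge, the factor 2 given by stationary randomization is the best known guarantee valid for all finite networks in our model. Our factors are below 2 when $\rho<1/20$ and $N>5M$, respectively, and tend to 1. Li et al. [7] construct almost periodic schedules with constant-factor guarantees, but for interchangeable channels.

Jiang [8] and Kriouile et al. [9] prove asymptotic optimality of threshold and index policies. Zou et al. [10] do so for heterogeneous channels. However, these results concern limits with many copies of each node type. Our bounds hold at finite size, allow all nodes to differ, and preserve any positive feasible throughput vector.

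Several of our tools are borrowed. Separating controllable directions from workload directions is standard in heavy-traffic theory [11]. The stationarity calculation in Section 7 is a partial-balance argument of the kind used for insensitivity [12]. Tuning parameters through a log-partition function follows Jiang and Walrand [13]. Section 8 uses the vertex count of Lenstra et al. [14] and the rounding of Shmoys and Tardos [15].

## 3 SYSTEM MODEL

We use the model of [1]. There are $N$ nodes and $M<N$ channels. In slot $t$ the scheduler chooses a matching, written as a 0–1 matrix $A(t)$. Each channel gets exactly one node, and each node gets at most one channel. The choice may depend on the history and on private randomness. A transmission on pair $(i,j)$ succeeds independently with known probability $p_{ij}\in(0,1]$.

Let $Z_i(t)$ indicate a delivery by node $i$. Its age starts at $a_i(1)=1$. We have $a_i(t+1)=1$ if $Z_i(t)=1$, and $a_i(t+1)=a_i(t)+1$ otherwise. Its throughput and AoI are
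$$m_i=\liminf_{T\to\infty}\frac1T\sum_{t\le T}Z_i(t),\qquad h_i=\limsup_{T\to\infty}\frac1T\sum_{t\le T}a_i(t).$$
The goal is to maximize $\sum_iU_i(m_i,h_i)$, where $U_i$ increases in $m_i$ and decreases in $h_i$. Two instances are studied in [1].

**Example 1 (Soft throughput constraints).** Minimize $\sum_i[C((q_i-m_i)^+)+h_i]$, where $C$ is nonnegative and increasing.

**Example 2 (Weighted proportional fairness).** Maximize $\sum_i(\alpha_i\log m_i-\beta_i\log h_i)$, where $\alpha_i,\beta_i>0$.

By the Birkhoff–von Neumann theorem, the convex hull of the matchings is
$$\mathcal X=\Big\{x\ge0:\ \sum_ix_{ij}=1\ \forall j,\quad \sum_jx_{ij}\le1\ \forall i\Big\}.$$
Put $(Px)_i=\sum_jp_{ij}x_{ij}$, $\Lambda=P\mathcal X$ and $\mathcal X_\mu=\{x\in\mathcal X:Px=\mu\}$. Let $V(x)$ be the diagonal matrix with entries $V_i(x)=\sum_jx_{ij}p_{ij}(1-p_{ij})$. The process
$$K(T)=\sum_{t\le T}\big(Z(t)-PA(t)\big)$$
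is a martingale. Its increments are bounded and have conditional covariance $V(A(t))$.

We measure AoI against the standard bound $\underline h(\mu)=\frac1{2\mu}+\frac12$ of [4, 6].

**Lemma 1.** *Under any policy there is, almost surely, some $\mu\in\Lambda$ with $m_i\le\mu_i$ and $h_i\ge\underline h(\mu_i)$ for all $i$.*

*Proof.* Take a subsequence along which $\frac1T\sum_{t\le T}A(t)\to x$, and set $\mu=Px$. Since $K(T)/T\to0$ almost surely, the delivery rates converge to $\mu$ along it. If node $i$ has $S$ deliveries by time $T$, these split the slots into at most $S+1$ runs with ages $1,2,\dots$. By Cauchy–Schwarz, its total age is at least $T^2/(2(S+1))+T/2$. ∎

For a throughput $\mu_i>0$, define the *excess* $e_i$ by
$$h_i=\frac{1+e_i}{2\mu_i}+\frac12. \tag{1}$$
Thus $h_i/\underline h(\mu_i)=1+e_i/(1+\mu_i)$.

## 4 SECOND-ORDER APPROXIMATION AND UNAVOIDABLE TEMPORAL VARIANCE

Let $d(T)=T\mu-\sum_{t\le T}Z(t)$ be the deficit vector. A policy *attains* $(\mu,\sigma^2)$ if each $d_i(T)/\sqrt T$ converges in distribution to a variable with mean zero and variance $\sigma_i^2$.

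The approximation used in [1–3] sets $e_i=\sigma_i^2/\mu_i$. It can be far off. Take $N=M+1$, $p_{ij}=p<1$ and equal throughputs. The symmetric TSDM target has $\sigma_i^2/\mu_i=(1-p)/N$. Yet even a node scheduled in every slot has AoI $1/p$, so $e_i\ge2M/N-1-p$. For large $M$ and small $p$, the true AoI is nearly twice the approximation. We therefore control variance and AoI separately.

Fix $\mu\in\Lambda$, and let $F$ be the face of $\Lambda$ that has $\mu$ in its relative interior. Let $L$ be the linear span of $F-\mu$, and let $Q$ be the orthogonal projection onto $L^\perp$.

These objects can be found by linear programming. Let $\mathcal E_\mu$ be the set of pairs with $x_{ij}>0$ for some $x\in\mathcal X_\mu$. Let $\mathcal I_\mu$ be the set of nodes with $\sum_jx_{ij}=1$ for all $x\in\mathcal X_\mu$.

**Lemma 2.** *A point $y\in\mathcal X$ has $Py\in F$ if and only if it is supported on $\mathcal E_\mu$ and has row sum one on $\mathcal I_\mu$. Moreover, $w\in L^\perp$ if and only if there are numbers $\gamma_i,\theta_j$ with*
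$$w_ip_{ij}=\gamma_i+\theta_j\ \text{ on }\mathcal E_\mu,\qquad \gamma_i=0\ \text{ for }i\notin\mathcal I_\mu. \tag{2}$$

*Proof.* The stated conditions on $y$ define a face $\mathcal F\supseteq\mathcal X_\mu$ of $\mathcal X$. By averaging, some point of $\mathcal X_\mu$ is positive on $\mathcal E_\mu$ and has row sums below one outside $\mathcal I_\mu$. This point lies in the relative interior of $\mathcal F$, so $P\mathcal F\subseteq F$.

Conversely, if $Py\in F$, then $\mu=P(\tau y+(1-\tau)y')$ for some $\tau\in(0,1)$ and $y'\in\mathcal X$. This mixture lies in the face $\mathcal F$, and hence so does $y$.

The directions of $\mathcal F$ are the matrices on $\mathcal E_\mu$ with zero column sums and zero row sums on $\mathcal I_\mu$. The matrix $(w_ip_{ij})$ is orthogonal to all of them exactly when (2) holds. ∎

Call $(\mu,x,\Sigma)$ a *target* if
$$x\in\mathcal X_\mu,\qquad \Sigma\succeq0,\qquad Q\Sigma Q=QV(x)Q. \tag{3}$$
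For fixed $\mu$, these are semidefinite constraints on $(x,\Sigma)$.

**Lemma 3.** *If a policy attains $(\mu,\sigma^2)$, then there is a target $(\mu,x,\Sigma)$ with $\Sigma_{ii}=\sigma_i^2$ for all $i$.*

*Proof.* By tightness, there is a subsequence along which $\frac1T\sum_{t\le T}\mathbb EA(t)\to x$ and $(d(T),K(T))/\sqrt T\Rightarrow(\hat d,\hat K)$. The bounded vector $d(T)/T$ tends to zero in probability, so $Px=\mu$. By Azuma's inequality, $K(T)/\sqrt T$ has bounded fourth moments. Hence $\hat K$ has mean zero and covariance $V(x)$.

Faces of polytopes are exposed. So there is a vector $w_0$ such that $\langle w_0,\mu-PA\rangle$ is zero for matchings with $PA\in F$, and at least one for all other matchings. In the first case $Q(\mu-PA)=0$. Since $d(T)+K(T)=\sum_{t\le T}(\mu-PA(t))$, we get
$$\|Q(d(T)+K(T))\|\le\sqrt N\,\langle w_0,d(T)+K(T)\rangle.$$
This inequality passes to the limit $(\hat d,\hat K)$, where the right side has mean zero. Thus $Q\hat d=-Q\hat K$ almost surely. Take $\Sigma=\mathbb E\hat d\hat d^{\top}$. ∎

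A policy is *non-singular* in [1] if its time shares satisfy $x_{ij}>0$ and $\sum_jx_{ij}<1$ for all $i,j$. Then $F=\Lambda$ and we may take $w_0=0$. In that case Lemma 3 holds for second moments even without the mean-zero assumption.

## 5 A PROJECTED DEFICIT MATCHING POLICY

PDM takes as input a target $(\mu,x,\Sigma)$ and a base policy. A *base policy for $x$* is a policy under which $\mathbb EA(t)=x$ for all $t$, and each sequence $(Z_i(t))_{t\ge1}$ is stationary. Its *stationary ages* are
$$H_i=\sum_{k\ge0}\Pr\big(Z_i(1)=\dots=Z_i(k)=0\big).$$
The simplest choice is the *memoryless* base policy, which draws i.i.d. matchings with mean $x$. It has $H_i=1/\mu_i$.

The first stage converts $\Sigma$ into a projection. Let $\hat Y\sim\mathcal N(0,\Sigma)$. Gaussian regression gives $(I-Q)\hat Y=RQ\hat Y+\zeta$, where the matrix $R$ maps into $L$, and $\zeta\in L$ is independent of $Q\hat Y$. Put $G=Q+RQ$ and $\Gamma=\operatorname{Cov}(\zeta)$. Then $I-G$ maps into $L$ and is the identity on $L$. By (3),
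$$G=GQ,\qquad GV(x)G^\top+\Gamma=\Sigma. \tag{4}$$

The scheduler generates an independent random walk $\eta(t)\in L$ with $\eta(0)=0$. Each step is $\Gamma^{1/2}$ times a vector of independent random signs. The *projected deficit* is
$$W(t)=(I-G)d(t)-\eta(t)\in L.$$

The second stage runs in frames. Frame $k$ has $1+n_k$ slots, where $n_k=\lceil k^{1/5}\rceil$. It ends at time $T_k=\Theta(k^{6/5})$.

1. In the first slot, schedule a matching that maximizes $\sum_{i,j}p_{ij}W_i(T_{k-1})A_{ij}$ among those that lie in $\mathcal E_\mu$ and cover $\mathcal I_\mu$.
2. In the remaining $n_k$ slots, run a fresh, independent copy of the base policy.

## 6 ACHIEVABLE REGION UNDER PDM

We first show that the projected deficit is negligible.

**Lemma 4.** *Under PDM, $W(T)/\sqrt T\to0$ in probability.*

*Proof.* Condition on the history up to $T_{k-1}$. Write $W=W(T_{k-1})$ and $\xi=W(T_k)-W$, and let $A^*$ be the first matching of frame $k$. Below, $C$ denotes constants independent of $k$.

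We have $\|\xi\|\le Cn_k$. The base slots and the steps of $\eta$ contribute mean zero. Since $\mu-PA^*\in L$ by Lemma 2, we get $\mathbb E\xi=\mu-PA^*$.

For some $\delta>0$, the face $F$ contains the ball of radius $\delta$ around $\mu$ in $\mu+L$. The point $PA^*$ maximizes $\langle W,\cdot\rangle$ over $F$. Therefore $\langle W,\mathbb E\xi\rangle\le-\delta\|W\|$. Now
$$\|W+\xi\|^4\le\|W\|^4+4\|W\|^2\langle W,\xi\rangle+8\|W\|^2\|\xi\|^2+3\|\xi\|^4.$$
So the drift of $\|W\|^4$ is at most $-4\delta\|W\|^3+Cn_k^2\|W\|^2+Cn_k^4\le Cn_k^6$. Summing over frames gives $\mathbb E\|W(T_k)\|^4=O(k^{11/5})=o(T_k^2)$. Within a frame, $W$ moves by only $O(n_k)=o(\sqrt{T_k})$. ∎

Next we show that framing does not harm AoI.

**Lemma 5.** *Under PDM, $h_i\le H_i$ almost surely.*

*Proof.* Fix $i$ with $H_i<\infty$, and let $b_k$ be its age at the start of frame $k$. Let $\hat a(t)$ be its age within that frame's copy of the base policy, with $\hat a(1)=1$. Put $S_k=\sum_{t\le n_k}\hat a(t)$. Let $\tau_k$ be the index of the first base slot with a delivery, or $n_k$ if there is none. Stationarity gives $\mathbb E\hat a(t)\le H_i$ and $\mathbb E\tau_k\le H_i$.

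The total age in frame $k$ is at most $S_k+b_k(1+\tau_k)$. The $S_k$ are independent, $S_k\le n_k^2$, and $\sum_kn_k^4/T_k^2<\infty$. Kolmogorov's strong law gives $\limsup_kT_k^{-1}\sum_{l\le k}S_l\le H_i$.

For the other term, note that
$$b_{k+1}\le\hat a(n_k+1)+b_k\mathbf 1\{\text{no base delivery in frame }k\}.$$
The indicator is independent of $b_k$, and its mean tends to zero. Hence $\sup_k\mathbb Eb_k<\infty$. Since $\tau_k$ is independent of $b_k$ and $\sum_k1/T_k<\infty$, the series $\sum_kb_k(1+\tau_k)/T_k$ converges almost surely. By Kronecker's lemma, these terms contribute $o(T_k)$ in total. ∎

We can now state the exact region.

**Theorem 1.** *For any $(p_{ij})$, a pair $(\mu,\sigma^2)$ is attainable if and only if there is a target $(\mu,x,\Sigma)$ with $\Sigma_{ii}=\sigma_i^2$ for all $i$. For every target and every base policy for $x$, PDM satisfies*
$$d(T)/\sqrt T\Rightarrow\mathcal N(0,\Sigma),$$
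*and almost surely $m_i=\mu_i$ and $h_i\le H_i$ for all $i$.*

*Proof.* Necessity is Lemma 3, and the AoI bound is Lemma 5.

Let $B_k$ be the sum of $\mu-Z(t)$ over the base slots of frame $k$. These vectors are independent, centered, and of size $O(n_k)$. Kolmogorov's strong law gives $d(T)/T\to0$ almost surely, so $m_i=\mu_i$.

In a base slot, $PA(t)$ lies in $\Lambda$ and has its mean in the face $F$. Hence $PA(t)\in F$ almost surely. The same holds in the first slot of each frame. Therefore $Qd(T)=-QK(T)$, and $QB_k$ has covariance $n_kQV(x)Q$.

The first slots of the frames contribute to $Qd(T)$ a martingale of variance $o(T)$. An incomplete frame contributes $o(\sqrt T)$. Since $\eta$ is independent of the $B_k$, the Lindeberg theorem gives
$$\big(Qd(T),\eta(T)\big)/\sqrt T\Rightarrow\mathcal N(0,QV(x)Q)\otimes\mathcal N(0,\Gamma).$$
Finally, $d=GQd+\eta+W$. Lemma 4 and (4) complete the proof. ∎

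The region has a closed form when no node must transmit in every slot. Call a connected component $\mathcal C$ of the bipartite graph $\mathcal E_\mu$ *balanced* if there are positive numbers with $w_ip_{ij}=\theta_j$ on its edges.

**Corollary 1.** *Let $\mu\in\Lambda$ be positive with $\mathcal I_\mu=\emptyset$. Variances at most $\sigma_i^2$ are attainable at $\mu$ if and only if some $x\in\mathcal X_\mu$ satisfies*
$$\sum_{i\in\mathcal C}w_i\sigma_i\ge\Big(\sum_{i\in\mathcal C}w_i^2V_i(x)\Big)^{1/2}\quad\text{for every balanced }\mathcal C. \tag{5}$$

*Proof.* Within a component, one value $w_i$ determines the whole solution of (2). So $L^\perp$ is spanned by the vectors $w$ of the balanced components. Necessity follows from (3) and $w^\top\Sigma w\le(\sum_iw_i\sqrt{\Sigma_{ii}})^2$.

For sufficiency, scale $\sigma$ down on each balanced component until (5) is an equality. Set $\Sigma_{ii'}=\sigma_i\sigma_{i'}$ when $i$ and $i'$ lie in the same balanced component, and $\Sigma_{ii'}=0$ otherwise. This matrix satisfies (3). ∎

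**Comparison with TSDM.** A TSDM target $(\mu_{ij},\sigma_{ij}^2)$ has non-singular shares $x_{ij}=\mu_{ij}/p_{ij}$. It also has $\sigma_i^2=\sum_j\sigma_{ij}^2>0$ and
$$\Big(\sum_i\sigma_{ij}/p_{ij}\Big)^2=\sum_ix_{ij}(1/p_{ij}-1)\quad\text{for all }j.$$
Put $\Sigma_{ii'}=\sum_j\sigma_{ij}\sigma_{i'j}$. Whenever $w_ip_{ij}=\theta_j$ for all $i,j$, we get $w^\top\Sigma w=\sum_j\theta_j^2(\sum_i\sigma_{ij}/p_{ij})^2=w^\top V(x)w$. So our region contains every point of [1, Theorem 1].

At these throughputs $\mathcal E_\mu$ is complete, and it is balanced exactly when $(p_{ij})$ has rank one. For $p_{ij}=p_j$, condition (5) reads $\sum_i\sigma_i\ge(\sum_jp_j(1-p_j))^{1/2}$, which is the bound behind [1, Theorem 2]. For rank at least two, (5) is vacuous. PDM then keeps the same throughputs and lowers every variance to zero.

## 7 AN ELASTIC CLOCK RULE FOR ONE CHANNEL

It remains to design good base policies. We start with one channel and $n$ nodes. Node $i$ has success probability $p_i$ and desired share $y_i>0$, where $\sum_iy_i=1$. In this section $\mu_i=p_iy_i$.

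The rule keeps virtual ages $u\in[0,\infty)^n$. Given $\kappa>0$ and offsets $c\in\mathbb R^n$, define
$$r(u)=\max_i(p_iu_i-c_i),\qquad \phi(r)=\tfrac\kappa2(r^+)^2,\qquad \lambda(u)=\phi'(r(u)).$$
Let $\iota(u)$ be a maximizing index. In slot $t$ the rule does the following.

1. Draw $\varepsilon_t\sim\mathrm{Exp}(1)$. Increase all virtual ages by the amount $\Delta_t$ that solves $\int_0^{\Delta_t}\lambda(u+\tau\mathbf 1)\,d\tau=\varepsilon_t$.
2. Nominate node $\iota(u)$ for transmission.
3. If it succeeds, reset its virtual age to zero.

A large $\kappa$ makes deliveries regular in virtual time. A small $\kappa$ keeps virtual time close to real time. We will balance these two effects.

Let $f(u)=e^{-\phi(r(u))}/\mathcal Z(c)$, normalized to a probability density on the orthant. Put $\Pi(r)=\prod_i(r+c_i)^+$ and $\psi=\phi'e^{-\phi}$. Note that $\psi$ is a probability density on $(0,\infty)$. The set $\{u:r(u)\le r\}$ has volume $\Pi(r)/\prod_ip_i$, so
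$$\mathcal Z(c)\prod_ip_i=\int e^{-\phi}\,\Pi'=\int\psi\,\Pi. \tag{6}$$

**Lemma 6.** *There are offsets $c$ with $\int\lambda f\,\mathbf 1\{\iota=i\}\,du=y_i$ for all $i$. For these offsets, $\lambda f$ is a stationary density of the state at Step 2. In stationarity, the expected virtual time that Step 1 spends in a set is the integral of $f$ over that set.*

*Proof.* Let $c_0=\min_ic_i$. For $r>-c_0$ we have $r+c_i\le(1+r+c_0)(1+c_i-c_0)$. By (6), the function $\log\mathcal Z(c)-\langle y,c\rangle$ is at most a constant plus
$$\sum_i\big[\log(1+c_i-c_0)-y_i(c_i-c_0)\big]+\log\Big(e^{-c_0}\int_{-c_0}^\infty\psi(r)(1+r+c_0)^n\,dr\Big).$$
The integral grows polynomially as $c_0\to\infty$ and has Gaussian decay as $c_0\to-\infty$. So the function tends to $-\infty$ as $\|c\|\to\infty$, and it has a maximizer. Differentiating under the integral gives $\partial_{c_i}\log\mathcal Z=\int\lambda f\mathbf 1\{\iota=i\}$. This proves the first claim and shows that $\int\lambda f=1$.

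Suppose the state has density $\lambda f$ at Step 2. Almost everywhere, $\partial_{u_i}f=-p_i\lambda f\mathbf 1\{\iota=i\}$. A failure therefore leaves density $\lambda f+\sum_i\partial_{u_i}f$ in the interior. A success of node $i$ places density $-\int_0^\infty\partial_{u_i}f\,du_i=f|_{u_i=0}$ on the face $u_i=0$.

Write points of the orthant as $z+\tau\mathbf 1$, with $z$ on one of these faces. This change of variables has Jacobian one. Along a ray, regard $f$ and $\lambda$ as functions of $\tau$, and let $\chi(\tau)=\int_0^\tau\lambda$. A run of Step 1 that starts at $\tau'\le\tau$ reaches $\tau$ with probability $e^{\chi(\tau')-\chi(\tau)}$. The expected occupation density of the next Step 1 is thus
$$e^{-\chi(\tau)}\Big[f(0)+\int_0^\tau(\lambda f+f')e^{\chi}\Big]=f(\tau).$$
The step stops at rate $\lambda$, so its endpoint has density $\lambda f$. ∎

From now on we use these offsets and start the rule in stationarity. Node $i$ is then nominated with probability $y_i$ in every slot.

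We need a one-dimensional inequality in the spirit of Brascamp and Lieb [16].

**Lemma 7.** *Let $q_1,q_2$ be $C^1$ on $[b,\infty)$ and positive on $(b,\infty)$, with $q_2$ log-concave. Suppose $q_1q_2$, $q_1'q_2$ and $q_1q_2'$ decay faster than any power. Let $g$ be nondecreasing and locally Lipschitz, with $g$ and $g'$ of polynomial growth. Under the density proportional to $q_1q_2$,*
$$\operatorname{Cov}(g,-q_1'/q_1)\le\mathbb Eg'.$$

*Proof.* Normalize the density and center $g$, so that $g(b)\le0$. Integration by parts gives
$$-\int gq_1'q_2=g(b)q_1(b)q_2(b)+\mathbb Eg'+\operatorname{Cov}(g,q_2'/q_2).$$
The first term is nonpositive. So is the last, because $g$ is nondecreasing and $q_2'/q_2$ is nonincreasing. ∎

**Lemma 8.** *Under the elastic clock rule, $H_i=\frac{1+\epsilon_i}{2\mu_i}+\frac12$, where*
$$\sqrt{\epsilon_i}\le\sqrt{v_i}+\sqrt{\mu_i}+(3\kappa^2+9\kappa y_i^2)^{1/4} \tag{7}$$
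*for numbers $v_i\ge0$ with $v_i\le y_i^2/\kappa$ and $\sum_iv_i\le1$. In particular, if $\kappa\ge\max_ly_l$, then $\epsilon_i\le15\kappa$ for every $i$.*

*Proof.* *Delivery cycles.* Extend the stationary process to all integer times. If node $i$ stopped delivering, its virtual age would increase strictly forever. By Poincaré recurrence, this has probability zero.

Let $\mathbb E^0$ denote expectation given a delivery of node $i$ in slot $0$, and let $X$ be the slot of its next delivery. Kac's formula states that
$$\mathbb E^0\sum_{t=1}^Xg_t=\frac{\mathbb Eg_1}{\mu_i} \tag{8}$$
for any nonnegative sequence $g_t$ that is jointly stationary with the process. Taking $g_t=1$ gives $\mathbb E^0X=1/\mu_i$. Taking $g_t$ to be the age gives $H_i=\mu_i\mathbb E^0[X(X+1)]/2$. Hence $\epsilon_i=\mathbb E^0(\mu_iX-1)^2$.

*Regularity in virtual time.* Let $Y=\sum_{t=1}^X\Delta_t$ and $\Theta=\mu_iY$. The value $Y$ is the virtual age of node $i$ at its next delivery. So $\Theta=y_i(r+c_i)$, where $r$ is the value of $r(u)$ at that delivery.

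Let $\pi$ be the density proportional to $\psi\Pi$ on $(b,\infty)$, where $b=\max\{0,-c_0\}$. By Lemma 6, (6) and (8), the value $r$ at a delivery of node $i$ has density
$$\nu_i(r)=\frac{\pi(r)}{y_i(r+c_i)}.$$
It follows that $\mathbb E_\pi[1/(r+c_i)]=y_i$ and $\mathbb E^0\Theta=1$. Define
$$v_i=\operatorname{Var}^0(\Theta)=y_i\,\mathbb E_\pi[r+c_i]-1=-\operatorname{Cov}_\pi\Big(r,\frac1{r+c_i}\Big).$$
Summing over $i$ and using Lemma 7 with $q_1=\Pi$ and $q_2=\psi$, we obtain $\sum_iv_i=\operatorname{Cov}_\pi(r,-\Pi'/\Pi)\le1$.

Next apply Lemma 7 to $\nu_i$, with $q_1=e^{-\phi}$, $q_2=r\prod_{l\ne i}(r+c_l)$ and $g=\Theta^k$. For $k=1,2$ this gives $\operatorname{Cov}^0(\Theta^k,\Theta)\le ky_i^2/\kappa$. Therefore
$$v_i\le y_i^2/\kappa,\qquad \mathbb E^0\Theta^3\le1+3y_i^2/\kappa. \tag{9}$$

*Fluctuation of the clock rate.* Under $f$, the value $r(u)$ has density proportional to $e^{-\phi}\Pi'$ on $(-c_0,\infty)$. On this interval $\Pi'$ is a polynomial. By Rolle's theorem its roots are real and at most $-c_0$, so it is log-concave there.

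Recall that $\mathbb E_f\lambda=1$. Apply Lemma 7 with $q_1=e^{-\phi}$ and $q_2=\Pi'$, first to $g=\phi'-1$ and then to $g=(\phi'-1)^3$. We get
$$\mathbb E_f(\lambda-1)^2\le\kappa,\qquad \mathbb E_f(\lambda-1)^4\le3\kappa\,\mathbb E_f(\lambda-1)^2\le3\kappa^2. \tag{10}$$

*Return to real time.* Let $J=\int(\lambda-1)$, integrated along the virtual trajectory of slots $1,\dots,X$. Step 1 gives $J=\sum_{t=1}^X\varepsilon_t-Y$, so
$$\mu_iX-1=(\Theta-1)+\mu_i\sum_{t=1}^X(1-\varepsilon_t)+\mu_iJ. \tag{11}$$
Since $X$ is an integrable stopping time, Wald's second identity shows that the middle term has second moment $\mu_i^2\,\mathbb E^0X=\mu_i$.

By Hölder's inequality, $J^2\le Y^{3/2}(\int(\lambda-1)^4)^{1/2}$. By (8), Lemma 6 and (10), $\mathbb E^0\int(\lambda-1)^4\le3\kappa^2/\mu_i$. Cauchy–Schwarz and (9) now give
$$\mathbb E^0(\mu_iJ)^2\le\big(3\kappa^2\,\mathbb E^0\Theta^3\big)^{1/2}\le(3\kappa^2+9\kappa y_i^2)^{1/2}.$$
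Minkowski's inequality applied to (11) proves (7).

If $\kappa\ge y_i$, then $v_i$, $\mu_i$ and $y_i^2$ are all at most $\kappa$. Hence $\epsilon_i\le(2+12^{1/4})^2\kappa\le15\kappa$. ∎

## 8 NEAR-OPTIMALITY OF PDM UNDER THE TRUE AOI

We return to $M$ channels. For $x\in\mathcal X$ with $\mu=Px$ positive, define
$$s_{ij}=\frac{\mu_i}{p_{ij}},\qquad \rho=\rho(x)=\max_{(i,j):\,x_{ij}>0}s_{ij}.$$
Thus $s_{ij}$ is the share of channel $j$ that node $i$ would need if it used only that channel. For instance, $\rho=O(M/N)$ when all throughputs are $O(M/N)$ and the pairs in use have reliabilities bounded away from zero.

The next lemma is a two-sided form of the rounding in [15].

**Lemma 9.** *There is a random assignment $i\mapsto j(i)$ with $\Pr(j(i)=j)=x_{ij}/s_{ij}$, such that every load $\ell_j=\sum_{i:j(i)=j}s_{ij}$ always satisfies $|\ell_j-1|\le\rho$.*

*Proof.* For channel $j$, lay half-open intervals of lengths $x_{ij}/s_{ij}$ consecutively on $[0,\infty)$, in nonincreasing order of $s_{ij}$. Let $g_j$ equal $s_{ij}$ on the interval of node $i$, and zero after the last interval. Then $g_j$ is nonincreasing, $g_j\le\rho$, and $\int g_j=1$.

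Cut each half-line into bins $[k-1,k)$. Since $\sum_jx_{ij}/s_{ij}=1$, the overlap lengths form a fractional matching between nodes and bins. It covers all nodes and all full bins. It is therefore the mean of a random integral matching with the same covering property. Assign each node to the channel of its bin.

The size $s_{ij}$ placed in a bin, taken as zero if the bin is empty, is a value of $g_j$ on that bin. It differs from $\int_{k-1}^kg_j$ by at most $g_j(k-1)-g_j(k)$. These differences sum to at most $\rho$. ∎

We now establish the main guarantee.

**Theorem 2.** *Let $(p_{ij})$ be arbitrary, and let $(\mu,x,\Sigma)$ be any target with all $\mu_i>0$. For each statement below there is a base policy with which PDM has throughputs exactly $\mu$, satisfies $d(T)/\sqrt T\Rightarrow\mathcal N(0,\Sigma)$, and almost surely satisfies that statement.*

*(i) Every node has $e_i\le\min\{1,20\rho\}$. Hence $h_i\le(1+\min\{1,20\rho\})\,\underline h(\mu_i)$.*

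*(ii) $\sum_ie_i\le5M$. Hence $\frac1N\sum_ih_i/\underline h(\mu_i)\le1+5M/N$.*

*Proof.* By Theorem 1, it suffices to construct base policies for $x$ whose stationary ages obey these bounds.

*Part (i).* If $\rho\ge1/20$, use the memoryless base policy, whose excess is $1-\mu_i$.

Otherwise, draw an assignment from Lemma 9 at the start. Put $y_{ij}=\mathbf 1\{j(i)=j\}s_{ij}/\ell_j$. Each column of $y$ sums to one, and
$$\frac{x_{ij}}{1+\rho}\le\mathbb Ey_{ij}\le\frac{x_{ij}}{1-\rho}.$$
Define the deterministic matrix $z=(x-(1-\rho)\mathbb Ey)/\rho$. Its columns sum to one, and $0\le z\le2x$. Also $\sum_jx_{ij}\le\rho\sum_jx_{ij}/s_{ij}=\rho$, so the rows of $z$ sum to at most $2\rho<1$. Thus $z\in\mathcal X$.

In each slot, independently with probability $\rho$, schedule a fresh random matching with mean $z$. Otherwise, let each channel serve the node nominated by its own elastic clock rule. The rule on channel $j$ runs in every slot and involves only the nodes assigned to $j$. It treats the random-matching slots as failures. Its parameters are shares $y_{ij}$, success probabilities $(1-\rho)p_{ij}$, and $\kappa=\rho/(1-\rho)\ge\max_iy_{ij}$.

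Different channels nominate different nodes, so this is a valid policy. Its mean matching is $(1-\rho)\mathbb Ey+\rho z=x$, and each node's delivery sequence is stationary.

Given the assignment, the rule delivers for node $i$ at rate $(1-\rho)\mu_i/\ell_{j(i)}\ge\mu_i(1-\rho)/(1+\rho)$. Additional deliveries can only reduce $H_i$. By Lemma 8,
$$1+e_i\le\frac{1+\rho}{1-\rho}(1+15\kappa)=1+\frac{17+13\rho}{(1-\rho)^2}\,\rho\le1+20\rho.$$

*Part (ii).* At the start, draw a vertex $x'$ of $\mathcal X_\mu$ from a distribution with mean $x$. Stationary ages are linear under mixing, so it suffices to treat one vertex.

Call a node *split* if its row of $x'$ has at least two positive entries, and *private* otherwise. Suppose there are $k$ split nodes, of which $k'$ have row sum one. Then $k\le M+k'$. Indeed, their positive entries give at least $2k$ variables. These are bound by only $k$ throughput equations, $M$ column equations and $k'$ tight rows. If $k>M+k'$, they could be perturbed in both directions, which is impossible at a vertex.

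In each slot, draw an independent matching with mean $x'$. Split nodes keep the channels they are given. Channel $j$ is given to a private node with probability $\omega_j=\sum_{i\text{ private}}x'_{ij}$. When this happens, it instead serves the nominee of an elastic clock rule on its private nodes. That rule runs in every slot and treats the other slots as failures. It uses shares $x'_{ij}/\omega_j$ and success probabilities $\omega_jp_{ij}$. This is a base policy for $x'$.

A split node has i.i.d. deliveries and excess $1-\mu_i$. So the split nodes contribute a fixed amount strictly below $M+k'$.

By (7), a private node has excess at most $2v_i+2\mu_i+o(1)$ as $\kappa\to0$. The $v_i$ sum to at most one on each channel, and the private throughputs sum to at most $M-k'$. For a small enough fixed $\kappa$, the total excess is therefore at most
$$(M+k')+2M+2(M-k')\le5M. \qquad ∎$$

This gives guarantees for both problems of Section 3 in terms of the true AoI.

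**Corollary 2.** *Suppose a positive vector $\mu=Px$ maximizes $\sum_iU_i(\mu_i,\underline h(\mu_i))$ over $\Lambda$. In Example 1, PDM achieves a cost within a factor $1+\min\{1,20\rho(x)\}$ of the optimum over all policies. In Example 2, it achieves a total utility within $5M\max_i\beta_i$ of the optimum over all policies, whatever $N$ and $(p_{ij})$ are.*

*Proof.* By Lemma 1, no policy exceeds the stated maximum. Use any target with this $x$, such as $\Sigma=V(x)$. For Example 1, apply Theorem 2(i) and $C\ge0$. For Example 2, Theorem 2(ii) bounds the loss by $\sum_i\beta_i\log(1+e_i)\le5M\max_i\beta_i$. ∎

Finally, we show that both bounds of Theorem 2 have the right order.

**Theorem 3.** *For all integers $M\ge1$ and $D\ge2$, and all $p\in(0,1)$, there is a network with $N=DM$ nodes and a point $x\in\mathcal X$ with $\rho(x)=1/D$ that has the following property. Every policy with $m_i\ge(Px)_i$ almost surely for all $i$ satisfies, almost surely,*
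$$\sum_ie_i\ge(1-p)M,\qquad \max_ie_i\ge(1-p)\rho.$$

*Proof.* Give each channel its own group of $D$ nodes. Let $p_{ij}=p$ if $i$ is in group $j$, and $p_{ij}=p/2$ otherwise. Let $x_{ij}=1/D$ within groups, so that $\mu_i=p/D$.

The total throughput $Mp$ is the largest possible. Since $K(T)/T\to0$, the slots that use a cross-group pair have density zero almost surely.

Generate the outcomes on channel $j$ by comparing i.i.d. uniform variables with $p_{ij}$. Mark a slot when its variable is at most $p$. Let $X_k(t)$ be the time from slot $t$ back to the $k$-th most recent earlier mark. Its stationary mean is $k/p$.

Fix $n$, and suppose no cross-group pair was used in the $n$ slots before $t>n$. The nodes of group $j$ with age at most $n$ then last delivered in distinct marked slots. So the $k$-th smallest age in the group is at least $\min\{n,X_k(t)\}$.

This holds for all $t$ outside a set of density zero. Apply the ergodic theorem and let $n\to\infty$. The AoIs in each group sum to at least $\sum_{k\le D}k/p=D(D+1)/(2p)$. By (1), the excesses in each group sum to at least $1-p$, which gives both claims. ∎

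## 9 CONCLUSIONS

We determined the second-order region of multichannel networks with arbitrary success probabilities, for policies with centered limiting fluctuations. Only the fluctuation normal to the active face of the throughput region is unavoidable. At positive throughputs, PDM attains every point of this region together with bounds on the true AoI whose excess terms are order-optimal in the worst case.

The guarantees are long-run statements and assume exactly tuned parameters. The frames grow slowly, and we have not studied finite-horizon performance. It also remains open to find the best constants in Theorem 2, and to decide whether $\rho$ can be replaced by the largest airtime $\max_i\sum_jx_{ij}$.
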